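# Complexity of Approximating the Optimizer for Rate Distortion Functions with Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate distortion function of a finite memoryless source is the value of a convex program, whose minimizing test channel prescribes how codebooks are drawn. This minimizer is known not to be computable from data given as computable real numbers. That result does not apply to data which are given exactly.

This paper determines the complexity of approximating an optimal test channel when the source and the distortion level are rational and the distortions are polynomially bounded integers. The problem is polynomial-time equivalent to PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. Hardness holds for every fixed total variation error below 1/2, even for a uniform source, distortions in {0,1,2} and a unique optimizer. The matching oracle algorithm is polynomial in the number of requested digits and needs no uniqueness or rank assumption.

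No oracle is needed if each row of such a distortion matrix takes at most two values. If exponentially large distortions are allowed, the problem is also at least as hard as mean payoff games.

## I. Introduction

Lossy source coding asks how many bits per letter are needed to reproduce a source within a given average distortion. For a finite memoryless source, Shannon [1] showed that the answer $R(D)$ is the least mutual information of a test channel meeting the distortion constraint. The minimizing channel matters as much as the minimum, because random codebooks are drawn from its output distribution.

The Kuhn–Tucker conditions of Gallager [2] and Berger [3] characterize the minimizer, but leave the slope of $R(D)$ and the reproduction letters in use to be found. In practice one runs the Blahut–Arimoto iteration [4], [5]. It converges [6], but slows down where the support changes [7]. The number $R(D)$ is the value of a geometric program [8] and can be approximated in polynomial time by the ellipsoid method [9]. However, a channel of almost optimal rate may be far from every optimal channel.

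Boche, Schaefer and Poor [10] proved that capacity achieving inputs cannot be computed from the channel, and further optimizers were treated in [11]. Huffmann and Boche [12] proved that no Banach–Mazur computable function returns an optimal test channel. In these results the data are computable reals, for which ties cannot be detected. A table of rational numbers presents no such obstacle. It therefore remains to ask how hard the optimizer is to find when the data are known exactly.

We answer this question for polynomially bounded integer distortions. Approximating an optimal test channel is then polynomial-time equivalent to PosSLP. This problem captures polynomial time on a machine that performs exact arithmetic on arbitrarily long numbers at unit cost [13]. It lies in the counting hierarchy and is not known to lie in NP. Under the constructive univariate radical conjecture it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [14].

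The three distortion values $0,1,2$ suffice for hardness, whereas two values give a polynomial-time problem. The result also suggests a difference from channel coding that computability theory does not see. Under a standard conjecture on linear forms in logarithms, capacity achieving inputs of rational channels can be approximated in polynomial time (Remark 2). Our hardness results are reductions, and no unconditional superpolynomial bound is claimed.

Etessami and Yannakakis developed the distinction between almost solving a problem and being close to a solution. They proved PosSLP-hardness of approximation for Nash equilibria and recursive Markov chains [15], [16]. Tarasov and Vyalyi [17] proved PosSLP-hardness of exact semidefinite feasibility. Our reduction multiplies very small numbers through a Taylor expansion, as in [18], and uses two competing reproduction symbols, as in [12]. The distortion constraint then turns the quotient of two doubly exponentially small numbers into a probability of order one.

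The main difficulty of the upper bound is that the relevant polytope depends on the unknown slope and can be extremely thin. Our algorithm combines the replacement of long data by short data, in the spirit of Frank and Tardos [19], with Wolfe's minor cycles [20], a counting argument of Goemans (see [21]) and Megiddo's parametric search [22].

## II. Notation

The alphabets are $\mathcal X=\{1,\dots,K\}$ and $\mathcal Y=\{1,\dots,L\}$, and $\mathcal P(\mathcal Y)$ is the set of probability vectors on $\mathcal Y$. Logarithms are natural, $0^0=1$ and $0\log0=0$. The Euclidean norm is $\|x\|$, and $\|x\|_\Lambda^2=x^{\mathsf T}\Lambda x$. The distance between two channels is

$$\|Q-Q'\|_{TV}=\max_k\frac12\sum_l|Q(l|k)-Q'(l|k)|.$$

It is an upper bound for the total variation distance of their output distributions.

An *instance* consists of a positive rational source distribution $p$, distortions $d_{kl}\in\{0,\dots,M\}$ with $M\ge1$, and a rational level $D\ge\sum_kp_k\min_ld_{kl}$. Its *size* $s$ is its binary length plus $M$. Distortions are thus counted in unary, except in Theorem 6.

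By $\operatorname{poly}$ we denote polynomials that do not depend on the instance. We write $x\lesssim y$ for $x\le2^{\operatorname{poly}(s)}y$. Rational numbers and vectors are *short* if their binary length is at most $\operatorname{poly}(s)$. A univariate polynomial is short if its full coefficient vector is short.

## III. Prerequisites from Information Theory

The rate distortion function is

$$R(D)=\min\Big\{I(p,Q):\ \sum_{k,l}p_kQ(l|k)d_{kl}\le D\Big\},$$

and the minimizers are the optimal test channels.

**Definition 1.** In the problem TestChannel, an instance and a rational $\varepsilon>0$ are given. The task is to output a rational channel within distance $\varepsilon$ of some optimal test channel. Running times are measured in $s$ and the binary length of $\varepsilon$.

Subtracting the row minima from $d$ and their mean from $D$ does not change the optimizers. We may therefore assume that $d$ is *normal*, meaning that each row contains a zero. If $D\ge D_{\max}:=\min_l\sum_kp_kd_{kl}$, a constant channel is optimal.

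Define the $K\times L$ matrices

$$A(t)=(t^{d_{kl}}),\qquad B(t)=(d_{kl}t^{d_{kl}}).$$

**Definition 2.** A *certificate* for a pair $(p,D)$, not necessarily rational, is a triple $t\in[0,1)$, $q\in\mathcal P(\mathcal Y)$, $\mu\in\mathbb R_{>0}^K$ with

$$\mu_k\,(A(t)q)_k=p_k\quad\text{for all }k,\tag{1}$$

$$(\mu^{\mathsf T}A(t))_l\le1\quad\text{for all }l,\tag{2}$$

$$\mu^{\mathsf T}B(t)q=D.\tag{3}$$

Summing (1) shows that (2) is tight whenever $q_l>0$. Hence $J_{kl}=\mu_kt^{d_{kl}}q_l$ is a joint distribution with marginals $p,q$ and distortion $D$.

**Theorem 1** ([2], [3]). *If $d$ is normal and $0\le D<D_{\max}$, a certificate exists, with $t=0$ if $D=0$. For any certificate $(t,q,\mu)$,*

$$R(D)=H(p)+\sum_kp_k\log\mu_k+D\log t,\tag{4}$$

*and the optimal test channels are exactly the channels $Q(l|k)=\mu_kt^{d_{kl}}q'_l/p_k$ for which $(t,q',\mu)$ is a certificate.*

To see the second assertion, let $J'$ have marginals $p,q'$ and distortion $D'\le D$. Its mutual information equals

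$$\sum_{k,l}J'_{kl}\log\frac{J'_{kl}}{\mu_kt^{d_{kl}}q'_l}+H(p)+\sum_kp_k\log\mu_k+D'\log t.$$

By (2), the first sum is nonnegative and vanishes exactly when $J'_{kl}=\mu_kt^{d_{kl}}q'_l$ for all $k,l$.

## IV. Analytic Properties of the Optimizer

Let $d$ be normal and $0<D<D_{\max}$. Fix a certificate $(t^*,q^*,\mu^*)$ with joint distribution $J^*$, and put $f^*=A(t^*)q^*$. We show that $t^*$, $\mu^*$ and $f^*$ are well conditioned, so that the difficulty lies in $q^*$.

Normality and (2) give $\mu_k^*\le1$. Since also $f_k^*\le1$, (1) gives $\mu_k^*,f_k^*\in[p_k,1]$. Then (3) gives $(t^*)^MD_{\max}\le D\le KMt^*$. Consequently

$$\mu_k^*,\quad f_k^*,\quad (t^*)^M,\quad 1-t^*\ \gtrsim\ 1.\tag{5}$$

For positive $\mu$ and $t$ write $w=(\log\mu_1,\dots,\log\mu_K,\log t)$.

**Lemma 1.** *If positive $\mu,t$ satisfy (2), then*

$$\min\{1,\|w-w^*\|^2\}\lesssim(p,D)\cdot(w^*-w).\tag{6}$$

*If they belong to a certificate for $(p',D')$, then*

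$$\min\{1,\|w-w^*\|^2\}\lesssim(p'-p,\,D'-D)\cdot(w-w^*).\tag{7}$$

*In particular, $t^*$ and $\mu^*$ are unique.*

*Proof.* Put $\xi_{kl}=\log(\mu_k/\mu_k^*)+d_{kl}\log(t/t^*)$. By (2), $\sum J^*_{kl}e^{\xi_{kl}}\le1$. Since $e^\xi-1-\xi\ge\frac13\min\{1,\xi^2\}$,

$$\frac13\sum_{k,l}J^*_{kl}\min\{1,\xi_{kl}^2\}\le-\sum_{k,l}J^*_{kl}\xi_{kl}=(p,D)\cdot(w^*-w).$$

Call $l$ heavy if $q_l^*\ge\theta:=(D_{\max}-D)/(2ML)$. Heavy letters exist. If they all had the same column of $d$, the distortion would be at least $D_{\max}-ML\theta>D$. So there are heavy $l,l'$ and a row $j$ with $d_{jl}\ne d_{jl'}$.

By (5), all entries of $J^*$ in heavy columns are $\gtrsim1$. Now (6) follows from

$$|\log(t/t^*)|\le|\xi_{jl}-\xi_{jl'}|,\qquad|\log(\mu_k/\mu_k^*)|\le|\xi_{kl}|+M|\log(t/t^*)|.$$

Exchanging the two certificates in the first display gives $(p',D')\cdot(w-w^*)\ge0$. Adding this to the right side of (6) gives (7). ∎

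**Lemma 2.** *For normal $d$ and $0\le D<D_{\max}$, the quantities $t^*,\mu^*,f^*$ and $R(D)$ can be approximated within $2^{-n}$ in time $\operatorname{poly}(s,n)$.*

*Proof.* Let $D>0$. By (6), $w^*$ maximizes $(p,D)\cdot w$ on the set defined by (2), which is convex in $w$. By (5), it lies in a known box of polynomial size. The set is closed under decreasing coordinates. Its intersection with a slightly larger box therefore contains a unit cube, and nearly feasible points can be made feasible by a small decrease.

The ellipsoid method [9] finds a feasible point of almost maximal value. Inequality (6) bounds its distance from $w^*$, and (1) and (4) give $f^*$ and $R(D)$.

For $D=0$, omit the coordinate $\log t$ and all pairs with $d_{kl}>0$. Inequality (6) remains valid because row $k$ of $J^*$ has an entry of at least $p_k/L$. ∎

## V. Prerequisites from Complexity Theory

**Definition 3.** A *straight-line program* starts with the number $1$ and forms each further term as the sum, difference or product of two earlier terms. PosSLP asks whether the last term is positive.

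An *arithmetic algorithm* is a Turing machine with additional registers for rational numbers. On these registers, the four arithmetic operations and sign tests cost one step each. Such an algorithm can be simulated with polynomial overhead using a PosSLP oracle, by storing numerators and denominators as straight-line programs [13].

We use the following known results.

**Theorem 2.**

(a) [9] *Let a convex set $\mathcal Z\subset\mathbb R^{K+1}$ contain a ball with short centre and short positive radius. Suppose every query outside $\mathcal Z$ is answered by a short linear inequality that holds on $\mathcal Z$ and fails at the query. Then the ellipsoid method makes only short queries and reaches $\mathcal Z$ in time $\operatorname{poly}(s)$.*

(b) [23] *Convex quadratic programs with rational data can be solved exactly in polynomial time.*

(c) [24, Theorem 10.5] *Let $E$ be a real matrix with $n$ columns, and let $\beta$ bound the absolute entries of the inverses of all its nonsingular submatrices. Suppose $\max\{c\cdot x:Ex\le b\}$ is finite for $b=b'$ and $b=b''$. Then each optimizer for $b'$ is within $n\beta\|b'-b''\|_\infty$ of an optimizer for $b''$, in the maximum norm.*

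(d) [25, Chapter 10] *Distinct roots of a nonzero short polynomial are at distance $\gtrsim1$.*

(e) [25, Theorem 14.16 and Cauchy's root bound] *Let $y\ne0$ be the only real number satisfying an existential formula over the reals with integer coefficients. If the number of variables, the degrees and the coefficient lengths are at most $\operatorname{poly}(s)$, then $|y|\ge2^{-2^{\operatorname{poly}(s)}}$.*

The next two lemmas are versions of results of Goemans (see [21]) and Renegar [26]. We include proofs of the forms needed here.

**Lemma 3.** *For every $\gamma\in\mathbb R^m$, the nonzero numbers $|y\cdot\gamma|$ with $y\in\mathbb Z^m$ and $\|y\|_\infty\le2^b$ meet at most $\operatorname{poly}(m,b)$ dyadic intervals $[2^i,2^{i+1})$.*

*Proof.* By Cramer's rule, any $m+1$ such vectors satisfy a nontrivial integer relation with coefficients bounded by $\Gamma=m!\,2^{bm}$. Hence $m+1$ of the numbers cannot decrease by a factor greater than $m\Gamma$ at every step, since the first nonzero term of the relation would exceed the sum of the others. This leaves $O(m\log(2m\Gamma))$ dyadic intervals. ∎

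**Lemma 4.** *Let $G\ne0$ be a polynomial of degree at most $m$, and let $\tau=2^{-2^n}$. In $\operatorname{poly}(m,n)$ steps an arithmetic algorithm can divide a given closed subinterval of $[0,1]$ into closed pieces, each of which has length at most $\tau$ or contains no root of $G$.*

*Proof.* We show by induction that the long pieces can be made free of roots of $G$ and of all its nonzero derivatives. Constants need no division. Otherwise, start from the division for $G'$.

On a long piece $[a,b]$, both $G$ and $|G'|$ are monotone. Suppose $G$ has a root $x$ there. After a reflection, $|G'|$ is nondecreasing. Markov's inequality on $[a,y]$ gives

$$|G''(y)|\le\frac{2m^2}{y-a}|G'(y)|\qquad(a<y\le b).$$

The sign of $G$ compares $x$ with any given point. If $x-a\le\tau/2$, the root is already located. Otherwise, binary search on $i\le2^n+1$ finds $2^{-i}<x-a\le2^{1-i}$, where the powers are formed by repeated squaring.

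On $[x,b]$ we have $|G''/G'|\le\kappa:=2m^22^i$. After $O(\log(2m))$ bisections we know a point $y\in[x,b]$ with $\kappa(y-x)\le1/2$. The Newton iterates from $y$ stay in $[x,y]$, and an error $e$ becomes at most $e(1-\exp(-\kappa e))\le\kappa e^2$. Thus $n+2$ steps locate $x$ within $\tau/4$.

Cut out a neighbourhood of $x$ of length at most $\tau$. Over all derivatives, this creates $O(m^2)$ pieces. ∎

## VI. Main Results and Discussion

We begin with the main result. It follows from Theorems 3 and 5 below.

**Corollary 1.** *With distortions counted in unary, TestChannel and PosSLP are equivalent under polynomial-time Turing reductions. This remains true if the error is any fixed rational $\varepsilon\in(0,1/2)$, the source is uniform, the distortions lie in $\{0,1,2\}$, the level is $D=1/2$ and the optimizer is promised to be unique.*

We first prove the lower bound.

**Theorem 3.** *Fix $\eta$ such that $1/\eta$ is an integer of at least $10$. From a straight-line program one can construct in polynomial time an instance and a set $\mathcal Y_+\subset\mathcal Y$ with the following properties.*

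1. *The source is uniform, $d_{kl}\in\{0,1,2\}$, $D=1/2$, and the optimal test channel is unique.*
2. *Its output distribution gives $\mathcal Y_+$ probability at least $1-4\eta$ if the program computes a positive integer, and at most $4\eta$ otherwise.*

For $4\eta<1/2-\varepsilon$, an $\varepsilon$-approximation therefore decides PosSLP. The proof starts by storing the answer as a quotient of two coordinates of a critical point.

**Lemma 5.** *From a straight-line program one can compute in polynomial time a list of integer linear forms $\ell_k$ on $\mathbb R^n$ and two indices $a\ne b$ such that:*

1. *The coefficients of each form have absolute sum at most $3$, and the list contains $z_g$ and $-z_g$ for every coordinate $g$.*
2. *The function $\Phi(z)=\sum_k\log(1+\ell_k(z))$ has a critical point $z^*$ with $\|z^*\|_\infty\le\eta/(200n)$ and $z_b^*>0$.*
3. *The number*
$$\vartheta=\frac{z_a^*/(1-(z_a^*)^2)}{z_b^*/(1-(z_b^*)^2)}$$
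*satisfies $1-4\eta\le|\vartheta|\le1-\eta$, and is positive exactly when the program computes a positive integer.*

*Proof.* **Preparing the program.** Replace its value $N$ by $x=2N-1$. Then $1\le|x|\le2^{2^r}$, where $r$ is the new length. With $c_j=2^{2^j}$, the map

$$x\mapsto\tfrac12(x/c_j+c_j/x)$$

preserves the sign and sends $1\le|x|\le c_{j+1}$ into $1\le|x|\le c_j$. Apply it for $j=r-1,\dots,0$. A constant number of steps $x\mapsto(x+1/x)/2$ then gives $1\le|x|\le1+\eta$. Finally multiply by $1-3\eta$.

Keep numerator and denominator separately, and multiply both by the denominator at the end. This gives a program of polynomial length $T$ for integers $\alpha$ and $\beta\ge1$ with

$$1-3\eta\le|\alpha/\beta|\le1-2\eta,$$

where $\alpha>0$ exactly when $N>0$. All its terms are bounded in absolute value by $V=2^{2^T}$.

Arrange this program in layers. Layer $0$ is a single gate of value $1$. Every later gate $g$ has the form $\pi_g=x_1y_1+x_2y_2$, where each operand is $0$ or, up to sign, a gate of the preceding layer. Layers $1,\dots,n_0$ each consist of one gate that squares its predecessor; the number $n_0$ is chosen below. Each of the next $T$ layers executes one instruction and copies all earlier values, using the gate of value $1$ as a factor. Let $a,b$ be the gates for $\alpha,\beta$ in the last layer, and let $n$ be the number of gates.

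**The forms.** Introduce a variable $z_g$ for each gate, and read the operands as $0$ or as signed variables. For each of the two products $xy$ in $\pi_g$, take the four forms

$$\sigma x+\sigma'y+\sigma\sigma'z_g,\qquad\sigma,\sigma'\in\{-1,1\}.$$

Their sum is zero, and the sum of their squares is $4(x^2+y^2+z_g^2)$. The sum of their squares weighted by $\sigma\sigma'$ is $8xy$.

Let $c$ be the maximum of $200n/\eta$ and a large absolute integer constant. Add pairs of forms $z_g,-z_g$ until the sum of all squares is $8c\sum_gz_g^2$. At least one pair is added for every $g$, because the coefficient of $z_g^2$ was at most $24n$. Finally add one extra form $z_0$, the variable of layer $0$.

Let $\ell_{kg}$ be the coefficient of $z_g$ in $\ell_k$. The identity $1/(1+u)=1-u+u^2/(1+u)$ gives

$$\partial_g\Phi=\frac{\mathbf 1_{\{g=0\}}}{1+z_0}-8cz_g+\sum_k\ell_{kg}\frac{\ell_k(z)^2}{1+\ell_k(z)},\tag{8}$$

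where the sum omits the extra form. In this sum, $\sum_k|\ell_{kg}|\le8c$. The constants in $O(\cdot)$ below are absolute.

On the cube $\|z\|_\infty\le1/c$, the sum in (8) is $O(1/c)$. Thus $\partial_g\Phi<0$ where $z_g=1/c$, and $\partial_g\Phi>0$ where $z_g=-1/c$. A maximizer $z^*$ on the cube is therefore an interior critical point. Equation (8) also gives $z_0^*>0$.

**The critical point follows the program.** Let $u_h$ be the largest $|z_g^*|$ in layers $h$ and higher. Consider a gate $g$ in layer $h\ge1$. Its own eight forms contribute $8\pi_g(z^*)+O(u_{h-1}^3)$ to the sum in (8). All other forms containing $z_g$ involve only layers $h$ and higher. Hence

$$cz_g^*=\pi_g(z^*)+O(u_{h-1}^3)+O(cu_h^2).$$

Take the maximum over layers $h$ and higher, and use $cu_h^2\le u_h$. For large $c$ this gives $u_h=O(u_{h-1}^2/c)$. So, with an absolute constant $C_0$,

$$|cz_g^*-\pi_g(z^*)|\le C_0u_{h-1}^3.\tag{9}$$

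For large $c$ we also have $u_h\le u_{h-1}/2$, so $u_{h-1}$ is attained in layer $h-1$.

In the squaring layers, (9) gives $0<z_h^*\le(z_{h-1}^*)^2$. Therefore

$$0<\delta_0:=z_{n_0}^*\le2^{-2^{n_0}}.$$

Put $\delta_i=\delta_{i-1}^2/c$. Let $e_i$ be the largest absolute difference between $z_g^*/\delta_i$ and the integer value of $g$, over layer $n_0+i$. Then $e_0=0$. As long as $e_{i-1}\le1$, (9) gives

$$e_i\le6Ve_{i-1}+8C_0V^3\delta_0,\qquad\text{and so}\qquad e_i\le8C_0V^3(6V)^i\delta_0.$$

Take $n_0$ to be $2T$ plus a sufficiently large constant depending on $\eta$. Then $\delta_0$ and all $e_i$ are at most $\eta/10$. Since $\beta\ge1$ and $|\alpha|\le\beta$, we obtain $z_b^*>0$ and $|\vartheta-\alpha/\beta|\le\eta$. ∎

To turn matrices into distortion measures, we use a *cyclic construction*. Given words $\omega_{kl}:\mathbb Z_m\to\mathbb N$, take source letters $(k,i)$, reproduction letters $(l,j)$ and distortions $\omega_{kl}(i-j)$. Define the averaged matrices

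$$\bar A_{kl}=\frac1m\sum_it^{\omega_{kl}(i)},\qquad\bar B_{kl}=\frac1m\sum_i\omega_{kl}(i)\,t^{\omega_{kl}(i)}.$$

Suppose $(t,\bar q,\bar\mu)$ satisfies (1)–(3) for $\bar A,\bar B$ and the uniform distribution on the indices $k$. Summing over $i$ or $j$ shows that $t$, $q_{(l,j)}=\bar q_l/m$ and $\mu_{(k,i)}=\bar\mu_k/m$ form a certificate for the uniform source.

*Proof of Theorem 3.* We use $t=1/2$. A word in which $0,1,2$ have the frequencies

$$\frac{5-8v}{13},\qquad\frac{4+32u+24v}{13},\qquad\frac{4-32u-16v}{13}$$

gives the averaged entries $\frac8{13}(1+u)$ and $\frac4{13}(1+v)$. The frequencies are positive for $|u|,|v|\le1/16$. Three distortion values thus allow us to prescribe $\bar A$ and $\bar B$ independently.

**The instance.** Append $n+3$ zero forms to the list of Lemma 5, and let $K_0$ be its new length. The rows correspond to the forms. The columns are the $n$ coordinates $g$ and two further symbols $+$ and $-$. For a probability vector $\bar q$ on the columns put

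$$z_g(\bar q)=\frac1{50}\Big(\bar q_g-\frac\eta{2n}\Big).$$

Define the matrices by the affine functions

$$(\bar A\bar q)_k=\tfrac8{13}\big(1+\ell_k(z(\bar q))\big),\qquad(\bar B\bar q)_k=\tfrac4{13}\big(1+v_k(\bar q)\big).$$

Here $v_k=0$, except in one row for each of the following four forms.

| form | $z_a$ | $-z_a$ | $z_b$ | $-z_b$ |
|---|---|---|---|---|
| $16v_k$ | $1$ | $-1$ | $\bar q_--\bar q_+$ | $\bar q_+-\bar q_-$ |

Since $|\ell_k(z(\bar q))|\le3/50$, all entries are in the permitted range. They are realized by words of length $m=1300n/\eta$.

**A certificate.** Put

$$\bar\mu_k=\frac{13}{8K_0(1+\ell_k(z^*))}.$$

For every $\bar q$,

$$\bar\mu^{\mathsf T}\bar A\bar q=1+K_0^{-1}\nabla\Phi(z^*)\cdot(z(\bar q)-z^*)=1.$$

Thus (2) holds. Choosing $z(\bar q)=0$ shows that $\sum_k\bar\mu_k=13/8$. Using the table, we obtain

$$\bar\mu^{\mathsf T}\bar B\bar q=\frac12+\zeta\,(\bar q_+-\bar q_--\vartheta),\qquad\zeta=\frac{z_b^*}{16K_0(1-(z_b^*)^2)}>0.\tag{10}$$

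The numbers $\bar q_g^*=\eta/(2n)+50z_g^*$ are positive and sum to at most $3\eta/4$. Since $|\vartheta|\le1-\eta$, the remaining mass can be split so that $\bar q_+^*-\bar q_-^*=\vartheta$. Then (1) holds, and (3) holds with $D=1/2$. The set $\mathcal Y_+=\{(+,j):j\in\mathbb Z_m\}$ has the probability claimed in the theorem.

**Uniqueness.** Name the appended rows $k_\emptyset$ and $k_l$, one for each column $l$. All words in these rows have the frequencies $(5,4,4)/13$. Choose such a word $\omega$ with $\omega(0)=0$ and $\omega(1)=1$. Use it throughout these rows, but exchange its first two letters at the positions $(k_l,l)$.

By Theorem 1, every optimal output distribution $q$ gives the same vector $A(1/2)q$. Its entries at $(k_\emptyset,i)$ and $(k_l,i)$ are equal, and their difference is $\frac12(q_{(l,i)}-q_{(l,i-1)})$. Hence $q_{(l,j)}=\bar q_l/m$ for some $\bar q$. The rows with forms $z_g$ determine each $\bar q_g$, and (10) determines $\bar q_+-\bar q_-$. So $\bar q=\bar q^*$. ∎

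**Remark 1.** The construction also has an unconditional consequence. Fix a program with positive value and let $n_0$ grow, so that the alphabets have size polynomial in $n_0$. Exchange $\bar q_+^*$ and $\bar q_-^*$. By (10) and (4), the resulting channel is feasible and has rate

$$R(1/2)+2\zeta\vartheta\log2\le R(1/2)+2^{-2^{n_0}}.$$

Its distance from the unique optimizer is at least $1-4\eta$. A bound on the rate error must therefore be doubly exponentially small in $n_0$ before it certifies even a rough approximation.

With only two distortion values, the entries of $A(t)q$ determine those of $B(t)q$. The mechanism of (10) then disappears.

**Theorem 4.** *TestChannel can be solved in polynomial time on instances in which every row of $d$ takes at most two values. The same holds on all normal instances with $D=0$.*

*Proof.* We may assume that $d$ is normal and $D<D_{\max}$. If row $k$ has values in $\{0,m_k\}$ with $m_k\ge1$, then $y=A(0)q$ satisfies

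$$(A(t)q)_k=t^{m_k}+(1-t^{m_k})y_k,\qquad(B(t)q)_k=m_kt^{m_k}(1-y_k).$$

So the optimal output distributions are the solutions $q\in\mathcal P(\mathcal Y)$ of $A(0)q=y^*$, where $y^*=A(0)q^*$. For $D=0$ this is true for every normal $d$.

Lemma 2 and (5) let us approximate $y^*$ in polynomial time. Linear programming then gives $q\in\mathcal P(\mathcal Y)$ with $A(0)q$ as close to $y^*$ as required. The constraint matrix has entries $0,\pm1$. By Theorem 2(c) with zero objective, the distance from $q$ to an exact solution is $\lesssim\|A(0)q-y^*\|$. Theorem 1 converts $q$ into the required channel. ∎

We now turn to the general upper bound.

**Theorem 5.** *TestChannel can be solved in polynomial time with a PosSLP oracle.*

In particular, after clearing the denominators of $d$, an optimal test channel can be approximated for all rational data. That fact alone would also follow from (1)–(3) and Tarski's decision procedure. The content of Theorem 5 is the running time.

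By Theorem 4 we may assume that $d$ is normal and $0<D<D_{\max}$. We describe an arithmetic algorithm that repeatedly linearizes the relation $\mu_k=p_k/f_k$. This leads to quadratic programs

$$\text{minimize }\ \varphi(x)=\tfrac12\|x\|_\Lambda^2-c\cdot x\quad\text{over }\ \Pi(t)=\operatorname{conv}\{a_l(t):l\in\mathcal Y\},$$

where the $a_l(t)$ are the columns of $A(t)$ and $\Lambda$ is a positive diagonal matrix. The data $t,c,\Lambda$ are held in registers and need not be short. Using Lemma 2, fix a short diagonal matrix $\Lambda_0$ with

$$0.6\,\Lambda_0\le\operatorname{diag}\big(p_k/(f_k^*)^2\big)\le0.9\,\Lambda_0.$$

Call a nonempty set $S\subset\mathcal Y$ *independent* if its columns are affinely independent. Let $x_S$ minimize $\varphi$ on their affine hull, and let $q_S$ be its barycentric coordinates. Fix $l_0\in S$. Call $S$ *optimal* if it is independent and

$$q_S\ge0,\qquad(\Lambda x_S-c)\cdot(a_l(t)-a_{l_0}(t))\ge0\quad\text{for all }l.\tag{11}$$

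In that case $x_S$ minimizes $\varphi$ on $\Pi(t)$. Conversely, writing the minimizer as a positive convex combination of affinely independent columns gives an optimal set.

For $\Lambda=\Lambda_0$, let $g_S(t)$ be the Gram determinant of the vectors $a_l(t)-a_{l_0}(t)$, $l\in S\setminus\{l_0\}$, in the inner product given by $\Lambda_0$. It is positive exactly when $S$ is independent. After multiplication by $g_S(t)$, Cramer's rule turns (11) into

$$v(t)\cdot(c,1)\ge0\qquad(v\in\mathcal V_S),$$

where $\mathcal V_S$ is a list of vectors of short polynomials, computable from $S$ in polynomial time.

Let $\mathcal V$ consist of $(0,\dots,0,-1)$ and the members of all $\mathcal V_S$ with $|S|\le K+1$. Let $\mathcal G$ consist of all $g_S$ and all minors of the matrix with rows $\mathcal V$. These families are large and are never listed, but every member is short.

Fix $\delta=2^{-\operatorname{poly}(s)}$, small enough for the finitely many requirements below. Neither $\mathcal G$ nor the implicit constants in those requirements depend on $\delta$. By Lemma 2 we find an interval $\mathcal I=[t^-,t^+]\subset[t^*/2,1)$ with short endpoints and

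$$\delta\le t^*-t^-\le2\delta,\qquad\delta\le t^+-t^*\le2\delta.$$

**Lemma 6.** *For rational $t\in\mathcal I$, rational $c$ and $\Lambda=\Lambda_0$, an optimal set can be found in $\operatorname{poly}(s)$ steps. The algorithm accesses $t,c$ only through signs of $g_S(t)$ and of $v(t)\cdot(c,1)$ with $v\in\mathcal V$.*

*Proof.* Apply Theorem 2(d) to products of two nonzero members of $\mathcal G$. For small $\delta$, at most one point of $\mathcal I$ is a root of a nonzero member. If that point is rational, its denominator is $\lesssim1$. For small $\delta$ it is then the fraction $t^\circ$ of least denominator in $\mathcal I$, which is found by continued fractions.

Consequently, for some $t'\in\{t^-,t^\circ,t^+\}$, all members of $\mathcal G$ have the same signs at $t'$ as at $t$. We run the following procedure for all three candidates, with a polynomial time limit. It returns only verified answers, so it suffices to analyze the correct candidate.

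Let $\mathcal V^-=\{v\in\mathcal V:v(t)\cdot(c,1)<0\}$ and

$$\mathcal Z=\{\rho\in\mathbb R^{K+1}:v(t')\cdot\rho\le-1\text{ for all }v\in\mathcal V^-\}.$$

By Gordan's theorem, a system of strict homogeneous inequalities is unsolvable exactly when some minimal dependent set of rows has a positive dependence. By Cramer's rule, this depends only on the signs of minors. The system for $\mathcal V^-$ is solvable at $t$, hence also at $t'$. Thus $\mathcal Z$ is nonempty and contains a short point $\rho_0$. It also contains a ball of short radius around $2\rho_0$.

Run the ellipsoid method on $\mathcal Z$. If a query $\rho$ has $\rho_{K+1}<1$, return the inequality $\rho_{K+1}\ge1$. Otherwise write $\rho=\rho_{K+1}(c',1)$. Use Theorem 2(b) and Carathéodory reduction to find an optimal set $S$ for the short data $(t',c')$. This set is independent at $t$ as well.

Test whether $S$ is optimal for $(t,c)$, and stop if it is. If not, some $v\in\mathcal V_S$ satisfies

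$$v(t)\cdot(c,1)<0\le v(t')\cdot\rho.$$

This $v$ gives a short inequality of $\mathcal Z$ that fails at $\rho$. No such inequality exists when $\rho\in\mathcal Z$. By Theorem 2(a), the procedure stops in polynomial time. ∎

The next lemma removes the requirement that $\Lambda$ be short.

**Lemma 7.** *For rational $t\in\mathcal I$, rational $c$ and rational diagonal $\Lambda$ with $\Lambda_0/2\le\Lambda\le\Lambda_0$, an optimal set can be found in $\operatorname{poly}(s)$ steps.*

*Each test involving $t$ asks for the sign of a polynomial in $t$ of degree at most $\operatorname{poly}(s)$. Its coefficients can be computed in $\operatorname{poly}(s)$ steps from $c,\Lambda$ and the earlier outcomes.*

*Proof.* Following Wolfe, call an independent set $S$ a *corral* if $q_S\ge0$. Let $x^\circ$ be the minimizer on $\Pi(t)$, and call $\varphi(x_S)-\varphi(x^\circ)$ the gap of $S$. Start with a singleton, and repeat the following round until $S$ is optimal.

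**A round halves the gap.** Put $x=x_S$. By Lemma 6, find the point $y\in\Pi(t)$ that minimizes

$$\varphi(x)+\nabla\varphi(x)\cdot(y-x)+\tfrac12\|y-x\|_{\Lambda_0}^2.$$

This function is at least $\varphi(y)$. Evaluating it at $(x+x^\circ)/2$ and using $\Lambda_0\le2\Lambda$ gives

$$\varphi(y)-\varphi(x^\circ)\le\tfrac12\big(\varphi(x)-\varphi(x^\circ)\big).$$

The point $y$ is a convex combination of the columns in an independent set $S'$. While $S'$ is not a corral, move $y$ towards $x_{S'}$ as far as the barycentric coordinates remain nonnegative, and delete a blocking index. These moves do not increase $\varphi$. After at most $K$ deletions we have a corral with at most half the old gap.

**There are few rounds.** Define

$$\psi(x)=\nabla\varphi(x^\circ)\cdot(x-x^\circ)+\tfrac12\|x-x^\circ\|_{\Lambda_0}^2.$$

The first term is nonnegative on $\Pi(t)$, so there

$$\psi/2\le\varphi-\varphi(x^\circ)\le\psi.$$

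The gap of a corral $S$ is therefore within a factor $2$ of the minimum of $\psi$ on its convex hull. That minimum equals the minimum of $\psi$ on the affine hull of some subset of $S$.

Write $\psi(x)=\frac12\|x\|_{\Lambda_0}^2-h\cdot x+h_0$, where $h$ and $h_0$ do not depend on $S$. By Cramer's rule, each such minimum is a quotient of two linear combinations, with short integer coefficients, of the numbers

$$t^j,\quad t^jh_0,\quad t^jh_k,\quad t^jh_kh_{k'}\qquad(0\le j\le\operatorname{poly}(s)).$$

There are polynomially many of these numbers. By Lemma 3, the positive gaps of all corrals meet only polynomially many dyadic intervals. Each round reaches a lower interval or the gap zero, which bounds the number of rounds.

**The tests have small degree.** A round depends on earlier rounds only through $S$. By Cramer's rule, $x_S$, the initial $y$ and all $x_{S'}$ are rational functions of $t$ of polynomial degree. Their denominators are products of positive Gram determinants.

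During the deletions, keep the barycentric coordinates $u$ of $y$ and $u'$ of $x_{S'}$ as polynomial vectors, up to positive factors. The blocking index $j$ minimizes $u_j/(-u'_j)$ among those with $u'_j<0$, and the new vector is $u_ju'-u'_ju$. Each of the at most $K$ deletions thus adds only $\operatorname{poly}(s)$ to the degree. All coefficients are obtained by polynomial arithmetic and determinants. ∎

It remains to find the slope. For fixed $c,\Lambda$, let $q(t)$ be the vector $q_S$ returned by Lemma 7, extended by zeros. Put

$$f(t)=A(t)q(t),\qquad\nu(t)=c-\Lambda f(t),\qquad\Delta(t)=\nu(t)^{\mathsf T}\big(B(t)-DA(t)\big)q(t).$$

The function $\Delta$ need not be continuous.

**Lemma 8.** *If $\Delta(t^-)<0<\Delta(t^+)$, then in $\operatorname{poly}(s,n)$ steps one can find $t_1<t_2$ in $\mathcal I$ with $t_2-t_1\le2^{-2^n}$ and $\Delta(t_1)\le0<\Delta(t_2)$.*

*Proof.* Append to the algorithm of Lemma 7 a last test for the sign of $\Delta(t)$. After a positive denominator is cleared, this is again a polynomial of small degree.

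Simulate the tests in order, with $t$ left undetermined. Maintain an interval $[t_1,t_2]$ with $\Delta(t_1)\le0<\Delta(t_2)$, on which all earlier tests have constant outcomes. If the next polynomial is identically zero, its outcome is known. Otherwise divide the interval by Lemma 4. Evaluate $\Delta$ at the division points by separate runs of Lemma 7, and select a piece that preserves the endpoint signs.

If the piece has length at most $2^{-2^n}$, stop. If not, the test has a constant outcome on it, and the simulation continues. The last test has different outcomes at the two endpoints, so the simulation must stop by then. ∎

**Lemma 9.** *Let $\|\hat f-f^*\|\le e\le\delta^2$ and $2^{-2^n}\le e^4$. From the rational vector $\hat f$ one can compute, in $\operatorname{poly}(s,n)$ steps, $t\in\mathcal I$ and $q\in\mathcal P(\mathcal Y)$ with*

$$|t-t^*|+\|A(t^*)q-f^*\|+|\mu^{*\mathsf T}B(t^*)q-D|\lesssim e^2.\tag{12}$$

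*Proof.* Take $\Lambda=\operatorname{diag}(p_k/\hat f_k^2)$ and $c_k=2p_k/\hat f_k$. For small $\delta$ we have $\Lambda_0/2\le\Lambda\le\Lambda_0$. For every $x$,

$$(c-\Lambda x)_k\,x_k=p_k\big(1-(x_k-\hat f_k)^2/\hat f_k^2\big).\tag{13}$$

In particular, $\|c-\Lambda f^*-\mu^*\|\lesssim e^2$.

**Continuity.** The minimizer $f(t)$ is defined for real $t$ as well. It satisfies $\nu(t)\cdot(x-f(t))\le0$ on $\Pi(t)$. The Hausdorff distance between $\Pi(t)$ and $\Pi(t')$ is $\lesssim|t-t'|$. Adding the inequalities for $t$ and $t'$ gives the first of the estimates

$$\|f(t)-f(t')\|^2\lesssim|t-t'|,\qquad\|f(t^*)-f^*\|\lesssim e^2.\tag{14}$$

For the second, add $\nu(t^*)\cdot(f^*-f(t^*))\le0$ and $\mu^*\cdot(f(t^*)-f^*)\le0$. This yields

$$\|f^*-f(t^*)\|_\Lambda^2\le(\mu^*-c+\Lambda f^*)\cdot(f^*-f(t^*)).$$

**Exact solutions of nearby problems.** By (14), on $\mathcal I$ the vectors $f(t),\nu(t)$ are at distance $\lesssim\sqrt\delta$ from $f^*,\mu^*$. For small $\delta$ they are positive. Put

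$$\kappa(t)=\nu(t)\cdot f(t),\qquad\mu(t)=\nu(t)/\kappa(t).$$

Then $(t,q(t),\mu(t))$ is a certificate for the pair

$$p_k(t)=\mu_k(t)f_k(t),\qquad D(t)=D+\Delta(t)/\kappa(t).$$

By (13),

$$|\kappa(t)-1|+\|p(t)-p\|\lesssim\|f(t)-f^*\|^2+e^2.$$

Let $r(t)=\|w(t)-w^*\|$, in the notation of Lemma 1. Then $r(t)\lesssim\sqrt\delta$. From $f_k(t)=p_k(t)/\mu_k(t)$ we get $\|f(t)-f^*\|\lesssim r(t)+\|p(t)-p\|$. For small $\delta$ the quadratic term can be absorbed, so that

$$\|f(t)-f^*\|\lesssim r(t)+e^2,\qquad\|p(t)-p\|\lesssim r(t)^2+e^2.$$

Insert this into (7). The source term is $\lesssim r(t)^3+e^2r(t)$. Absorbing once more gives

$$r(t)^2\le C_1e^4+C_2\,(D(t)-D)\log(t/t^*),\tag{15}$$

with positive $C_1,C_2\lesssim1$.

**The slope.** At $t=t^\pm$ we have $r(t)\ge\delta$, while $C_1e^4<\delta^2$ for small $\delta$. Hence (15) implies $\Delta(t^-)<0<\Delta(t^+)$. Lemma 8 gives $t_1<t_2$ with $t_2-t_1\le e^4$ and $D(t_1)\le D<D(t_2)$.

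If $t_1\ge t^*$, the last term of (15) is nonpositive at $t_1$. If $t_2\le t^*$, it is nonpositive at $t_2$. Otherwise it is $\lesssim e^4$ at both points. In every case $r\lesssim e^2$ at one of the two points. By (13) and (14), both points then satisfy

$$|t_i-t^*|+\|f(t_i)-f^*\|+\|\mu(t_i)-\mu^*\|\lesssim e^2.$$

Choose $\lambda\in[0,1]$ with $\lambda D(t_1)+(1-\lambda)D(t_2)=D$. Then $t=t_1$ and $q=\lambda q(t_1)+(1-\lambda)q(t_2)$ satisfy (12). ∎

*Proof of Theorem 5.* Obtain a first $\hat f$ from Lemma 2. Apply Lemma 9 repeatedly, replacing $\hat f$ by $A(t)q$. For small $\delta$, each application improves the error bound from $e$ to $e^{3/2}$. Thus $\operatorname{poly}(s,n)$ steps make the left side of (12) smaller than $2^{-2^n}$.

By Theorem 1, the optimal output distributions are the solutions of the linear system

$$q'\in\mathcal P(\mathcal Y),\qquad A(t^*)q'=f^*,\qquad\mu^{*\mathsf T}B(t^*)q'=D.$$

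Each minor of its matrix is an integer polynomial in $(t^*,\mu^*)$ of polynomial degree and coefficient length. By Lemma 1, its value is uniquely defined by the existential formula (1)–(3). By Theorem 2(e), every nonzero minor has absolute value at least $2^{-2^{\operatorname{poly}(s)}}$. Theorem 2(c) therefore puts $q$ within

$$2^{2^{\operatorname{poly}(s)}}\cdot2^{-2^n}$$

of an exact solution.

Choose $n$ as a sufficiently large polynomial in $s$ and the length of $\varepsilon$. Then the channel

$$Q(l|k)=\frac{t^{d_{kl}}q_l}{(A(t)q)_k}$$

is within $\varepsilon/2$ of an optimal one. Bisection extracts enough digits to output a rational channel within $\varepsilon$. Finally, simulate the arithmetic algorithm with the PosSLP oracle. ∎

Theorem 5 is polynomial in $M$, and not in $\log M$. Our last theorem shows what removing this restriction would entail. A quasipolynomial algorithm for mean payoff games has recently been announced [27], but we know of no polynomial one, even with a PosSLP oracle.

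**Theorem 6.** *Let the distortions be integers written in binary, and fix $\varepsilon<1/2$. Deciding mean payoff games reduces in polynomial time to approximating an optimal test channel within $\varepsilon$, even for a uniform source and $D=1/4$.*

*Proof.* Mean payoff games reduce to the following problem [28]. Given constraints $x_i\le\max\{x_j,x_k\}+c$ on $n$ variables, with binary integers $c$, decide whether they have an integer solution.

Fixing the larger argument of each maximum gives a system of difference constraints. Shortest paths then show that a solvable system has a solution whose entries differ by at most $W=\sum|c|$. We may therefore add the constraints $x_i\le\max\{x_j,x_j\}+W$ for all $i,j$.

We pass to linear inequalities in the manner of Schewe [29]. For $0<t\le1/2$ put $\tau=t^{-(n+1)}$. Write the inequalities

$$\tau^c(X_j+X_k)-X_i\ge0$$

as $GX\ge0$. An integer solution $x$ gives $X_i=\tau^{x_i}$ with $GX>0$.

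Conversely, a nonzero $X\ge0$ with $GX\ge0$ is positive, by the added constraints. Then $\log_\tau X$ violates each constraint by at most $1/(n+1)$. Every simple cycle of the corresponding difference constraints has integer weight greater than $-1$. There is thus no negative cycle, and an integer solution exists.

Now consider probability vectors $\bar q=(X,U,Y,U')$ with

$$GX-U=0,\qquad G^{\mathsf T}Y+U'=0.\tag{16}$$

Such a vector exists by the minimax theorem. If the constraints are solvable, the existence of a positive vector with positive image under $G$ forces $(Y,U')=0$. If they are not, then $(X,U)=0$.

Multiply (16) by $1-t$ and a power of $t$, to obtain $E(t)\bar q=0$. Each entry of $E$ is a sparse integer polynomial whose coefficients sum to zero and have absolute value at most $6$. Let $\mathcal E$ consist of $0$, $1$ and all exponents that occur. Put

$$m=7|\mathcal E|,\qquad a(t)=\frac7m\sum_{e\in\mathcal E}t^e.$$

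Apply the cyclic construction with two rows $(i,\pm)$ for each equation. The word in row $(i,\pm)$ and column $l$ contains $e$ exactly $7\pm E_{il,e}$ times, where $E_{il,e}$ is the coefficient of $t^e$ in $E_{il}$. Its length is $m$, and its averaged entry is $a(t)\pm E_{il}(t)/m$.

With $K_0$ rows, the choice $\bar\mu_k=1/(K_0a(t))$ satisfies (2) with equality. Condition (1) becomes (16), and (3) becomes $ta'(t)/a(t)=1/4$. The left side is $0$ at $t=0$ and at least $1/4$ at $t=1/2$, so a certificate with $t\in(0,1/2]$ exists.

Let $q$ be any optimal output distribution. By Theorem 1 and averaging (1) over the cyclic index, the vector $\bar q_l=\sum_jq_{(l,j)}$ satisfies (16). Hence the letters belonging to $(X,U)$ have probability one if the constraints are solvable, and zero otherwise. ∎

**Remark 2.** Suppose that every nonzero sum $\sum_ib_i\log a_i$, with rational $b_i$ and positive integers $a_i$ of total binary length $n$, has absolute value at least $2^{-\operatorname{poly}(n)}$. This follows from the Lang–Waldschmidt conjecture (see [30]). Then a capacity achieving input of a rational channel $W$ can be approximated in polynomial time.

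Indeed, let $h_x=H(W(\cdot|x))$, and let $y^*$ be the unique optimal output distribution. The optimal inputs are the minimizers of $h\cdot P$ subject to $PW=y^*$ and $P\ge0$. The ellipsoid method gives a rational input $P_0$ of almost maximal mutual information. Strong concavity of entropy puts $P_0W$ close to $y^*$.

Consider the same linear program with right side $P_0W$. By the assumption, the costs of two vertices are equal or differ by at least $2^{-\operatorname{poly}}$. Rounding $h$ to polynomially many bits therefore yields an exactly optimal vertex. By Theorem 2(c), that vertex is close to a capacity achieving input.

## VII. Conclusion

For rational data, optimal test channels can be approximated to any accuracy by a Turing machine. When the distortions are polynomially bounded integers, this task is polynomial-time equivalent to PosSLP. It has a polynomial-time algorithm exactly when PosSLP has one, although the rate, the slope and the dual variables can all be approximated in polynomial time.

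Hardness already appears for a uniform source, three distortion values and a unique optimizer. It comes from the distortion constraint, which can select the optimizer by dividing two extremely small numbers. For distortions written in binary the problem is hard for both PosSLP and mean payoff games, and its exact complexity remains open.
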